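\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wto}{\rightharpoonup}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the global approximate controllability of micropolar ferrofluids by a uniform magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Rosensweig model of a ferrofluid, with linear magnetization law, in a smooth bounded three-dimensional container with no-slip walls. The control is a spatially uniform magnetic field, that is, three scalar functions of time, of unrestricted size. We prove that the system is globally approximately controllable in $L^6$, in any given time, if and only if the container has no center of symmetry. In that case the velocity can even be kept close, at all times, to any prescribed motion issued from the initial velocity. One additional gradient coil gives the same conclusions in every such container. Uniqueness is not assumed: a control is required to work for all solutions continuous in $L^6$.
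\end{abstract}

\tableofcontents

\section*{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected open set of class $C^\infty$ and let $T>0$. Controllability results for micropolar fluids usually assume that a force or a torque can be chosen freely in a part of $\Omega$. In a ferrofluid, such forces and torques are produced from outside by a magnetic field, and they are far from free. In the model of Rosensweig (see \cite{R,NTW}), the velocity $y$, the angular velocity $\omega$ and the magnetization $m$, all with values in $\R^3$, obey
\begin{equation}\label{system}
\left\{\begin{array}{rcll}
y_t-\mu\Delta y+(y\cdot\nabla)y+\nabla p&=&\kappa\nabla\times\omega+(m\cdot\nabla)h&\text{in }Q,\\
\omega_t+L\omega+(y\cdot\nabla)\omega&=&\kappa\nabla\times y+m\times h&\text{in }Q,\\
m_t+(y\cdot\nabla)m+\lambda m&=&\omega\times m+h&\text{in }Q,\\
\nabla\cdot y=0,\qquad h&=&h_a+\cN m&\text{in }Q,\\
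y=\omega&=&0&\text{on }\Sigma,\\
(y,\omega,m)(0,\cdot)&=&(y_0,\omega_0,m_0)&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$ and
$$
L\omega:=-\gamma_1\Delta\omega-\gamma_2\nabla(\nabla\cdot\omega)+2\kappa\omega,\qquad
\cN m(x):=\nabla\,\nabla\cdot\int_\Omega\frac{m(x')}{4\pi|x-x'|}\,dx'.
$$
The constants $\mu,\gamma_1>0$ and $\gamma_2,\kappa,\lambda\geq0$ are arbitrary; the other physical constants are set to $1$ by the choice of units. The field $\cN m$ is the {\it demagnetizing field}, given by magnetostatics in the whole space. The {\it applied field} $h_a$ is the control. It is produced by finitely many fixed coils:
$$
h_a(t)\in\cC,
$$
where $\cC$ is a finite-dimensional space of gradients of functions harmonic near $\overline\Omega$. {\it We always assume that $\cC$ contains the constant fields.} The main case is $\cC=\R^3$. Then $h_a$ is uniform, and it does not even appear in the equation of $y$.

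We ask whether these few scalar functions of time can govern the nine components of the state $z=(y,\omega,m)$. We use the spaces
$$
H=\{w\in L^2(\Omega):\nabla\cdot w=0,\ w\text{ tangent to }\partial\Omega\},\qquad V=H\cap H^1_0(\Omega),\qquad L^6_\sigma=H\cap L^6(\Omega),
$$
$$
X=L^6_\sigma\times L^6(\Omega)\times L^6(\Omega),
$$
and we write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. A {\it solution} on $[0,T']$ is a function $z\in C([0,T'];X)$, with $(y,\omega)\in L^2(0,T';V\times H^1_0(\Omega))$, which satisfies \eqref{system} in the sense of distributions. The convective terms and $(m\cdot\nabla)\cN m$ are taken in divergence form, see \eqref{Kelvin}.

Solutions exist for a short time (Lemma \ref{existence}), but we do not know whether they are unique or global. We therefore ask a control to work for all of them. Given $z_0\in X$, a control $h_a\in L^\infty(0,T;\cC)$ is called {\it regular} if the solutions on all the intervals $[0,T']\subset[0,T]$ take their values in one bounded subset of $X$. There is then a solution on $[0,T]$, and every solution extends to $[0,T]$. System \eqref{system} is {\it globally approximately controllable} at time $T$ if, for all $z_0,z_1\in X$ and $\varepsilon>0$, there is a regular control such that every solution on $[0,T]$ satisfies $\|z(T)-z_1\|_X<\varepsilon$.

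\begin{remark}\label{symmetry}
There is an obstruction. Call $x_0\in\R^3$ a {\it center} of $(\Omega,\cC)$ if $2x_0-\Omega=\Omega$ and $k(2x_0-x)=k(x)$ for all $k\in\cC$ and $x\in\Omega$. For $\cC=\R^3$, this is simply a center of symmetry of $\Omega$. If $x_0$ is a center, then for every control the equations are invariant under
$$
(y,\omega,m)(t,x)\longmapsto(-y,\omega,m)(t,2x_0-x).
$$
The states fixed by this map ($y$ odd, $\omega$ and $m$ even) will be called {\it symmetric}.
\end{remark}

Our first result says that this obstruction decides the question.

\begin{theorem}\label{main}
System \eqref{system} is globally approximately controllable at time $T$ if and only if $(\Omega,\cC)$ has no center.

More precisely, assume that there is no center. Let $z_0=(y_0,\omega_0,m_0)\in X$, let $\overline y\in C([0,T];L^6_\sigma)$ satisfy $\overline y(0)=y_0$, and let $\omega_1,m_1\in L^6(\Omega)$ and $\varepsilon>0$. Then there is a regular control $h_a\in C_c^\infty(0,T;\cC)$ such that every solution on $[0,T]$ satisfies
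\begin{equation}\label{goal}
\sup_{t\in[0,T]}\|y(t)-\overline y(t)\|_6+\|\omega(T)-\omega_1\|_6+\|m(T)-m_1\|_6<\varepsilon .
\end{equation}
\end{theorem}

The curve $\overline y$ need not satisfy any equation. Thus, in a container without a center of symmetry, a uniform field can make the fluid imitate any incompressible motion. In an arbitrary container, it suffices to add to $\cC$ the single field $\nabla(x_1x_2)$.

\begin{theorem}\label{mainsym}
Assume that $(\Omega,\cC)$ has a center. If $\cC=\R^3$, assume also that $\Omega$ is not an ellipsoid. Then the second part of Theorem \ref{main} holds whenever $z_0$ and all the states $(\overline y(t),\omega_1,m_1)$ are symmetric.
\end{theorem}

One can also steer the fluid particles.

\begin{corollary}\label{lagrange}
Assume that $(\Omega,\cC)$ has no center. Let $z_0\in X$ and $\varepsilon>0$, and let $\overline\Phi$ be the flow of a field $\overline y\in C([0,T];V\cap W^{1,\infty}(\Omega))$. There is a regular control such that, for every solution on $[0,T]$, the DiPerna--Lions flow $\Phi$ of $y$ satisfies $\sup_t\|\Phi(t)-\overline\Phi(t)\|_6<\varepsilon$.
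\end{corollary}

For micropolar fluids without magnetization, Fern\'andez-Cara and Guerrero \cite{FCG} proved local exact controllability with a localized force and a localized torque. Guerrero and Cornilleau \cite{GC}, whose paper is our starting point, showed that in dimension three the torque alone suffices near trajectories with zero velocity. They also found that in a ball a symmetry defeats the linearized problem with the force alone. Roy and Takahashi \cite{RT} recently obtained a local result for a nematic fluid controlled through its director. In these works, as in the global results of \cite{HLZZ} for the Navier--Stokes equations, the control is an arbitrary function on a region of the fluid or of its boundary.

Control by finitely many additive forces goes back to Agrachev and Sarychev \cite{AS} and Shirikyan \cite{S}. On the torus, see \cite{N} for the motion of particles and \cite{BDP} for localized forces. For magnetic fluids, weak solutions of variants of \eqref{system} are constructed in \cite{AHM,NTW}, and optimization problems with magnets or coils are studied in \cite{ANV,GKMS}. We know of no earlier controllability theorem for the equations of ferrohydrodynamics. The observation that a rotating uniform field can set a ferrofluid in motion is due to Moskowitz and Rosensweig \cite{MR}. The role of the nonuniform demagnetizing field in this effect has been argued on experimental grounds, see \cite{K}, and it is this mechanism that we exploit.

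Our proof uses the saturation method of geometric control \cite{JK,AS}. Fast oscillations of sources that we can already simulate produce new ones, through the terms $\omega\times m$, $m\times h$ and $(m\cdot\nabla)h$. The oscillations violate the boundary condition, and $m$ has no diffusion, so we average them by compactness in a space where the boundary layers are small. The sources obtained form an algebra of functions which is invariant under $\cN$. We show that such an algebra is dense unless there is a center.

\begin{remark}
Exact controllability to all states of $X$ is impossible, by the argument of \cite{BMS}. Indeed, by Lemmas \ref{semigroup} and \ref{transport}, the states reached from $z_0$ with bounded controls lie in a countable union of compact sets.

We give no bound on our controls. They are large, and the linear magnetization law in \eqref{system} ignores the saturation that real ferrofluids show in strong fields. We also leave open whether Theorem \ref{mainsym} holds for an ellipsoid with $\cC=\R^3$.
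\end{remark}

Section 1 contains our two main tools, an averaging result and a rigidity result. Section 2 combines them to prove the theorems. The appendix collects the linear theory and the local existence of solutions.

\section{Averaging and rigidity}

\subsection{Statement of the two results}

We write $a\lesssim b$ if $a\leq Cb$ with $C$ independent of time and of the parameters $n$ and $\eta$ used below. The symbol $\wto$ denotes weak or weak-$*$ convergence.

The operator $\cN$ is the Fourier multiplier $-\xi\otimes\xi/|\xi|^2$, applied to fields extended by zero and then restricted to $\Omega$. Hence it is bounded on $L^q(\Omega)$ for $1<q<\infty$. On $L^2(\Omega)$ it is self-adjoint and nonpositive, with kernel $H$. By the classical regularity of volume potentials, it preserves $C^\infty(\overline\Omega)$. For a scalar function $\phi$ and $A\in\R^3$ we have $\cN(\phi A)=N_\phi A$, where
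$$
N_\phi(x):=\nabla^2\int_\Omega\frac{\phi(x')}{4\pi|x-x'|}\,dx'
$$
is a symmetric matrix of trace $-\phi$. Since $\nabla\cdot(m+\cN m)=0$ and $\nabla\times\cN m=0$, smooth fields satisfy
\begin{equation}\label{Kelvin}
(m\cdot\nabla)\cN m=K(m)-\tfrac12\nabla|\cN m|^2,\qquad K(m):=\sum_i\partial_i\big((m+\cN m)_i\,\cN m\big).
\end{equation}
The gradient is absorbed in the pressure, and $K(m)\in W^{-1,3}(\Omega)$ for all $m\in L^6(\Omega)$.

Set $v=(y,\omega)$ and $Y=L^6_\sigma\times L^6(\Omega)$. Let $Z$ be the dual of the space of pairs of fields $(\varphi,\psi)$ in $W^{1,3/2}_0(\Omega)$ with $\nabla\cdot\varphi=0$. A pair of fields in $W^{-1,3}(\Omega)$ defines an element of $Z$, and gradients in the first component count as zero. Likewise, a pair in $L^6(\Omega)$ defines an element of $Y$ through the Leray projector. Let $S(t)$ be the semigroup on $Y$ given by the Stokes operator with viscosity $\mu$ and by $L$, with Dirichlet conditions. Put
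$$
\cD F(t):=\int_0^tS(t-s)F(s)\,ds,\qquad
\cF(v):=\big(\kappa\nabla\times\omega-(y\cdot\nabla)y,\ \kappa\nabla\times y-(y\cdot\nabla)\omega\big),
$$
$$
\cQ(m):=\big(K(m),\,m\times\cN m\big),\qquad \Gamma(m,k):=\big((m\cdot\nabla)k,\,m\times k\big).
$$
The maps $\cF:Y\to Z$ and $\cQ:L^6(\Omega)\to Z$ are Lipschitz on bounded sets. The bilinear map $\Gamma$ is bounded from $L^6(\Omega)\times\cC$ to $Y$ and from $W^{-1,3}(\Omega)\times\cC$ to $Z$.

We enlarge the set of controls. A {\it direction} is an affine function of $m$ of the form
$$
u(m)=(u^v(m),u^m)=(\Lambda m+F,\,G),\qquad \Lambda\in\mathcal L(L^6(\Omega),Y),\quad F\in Z,\quad G\in L^6(\Omega).
$$
We also write it as a triple: force, torque and source of magnetization. An {\it extended control} is a continuous map $c$ from $[0,T]$ to the Banach space of directions. It defines the system
\begin{equation}\label{extended}
\left\{\begin{array}{l}
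v=S(\cdot)v_0+\cD\big[\cF(v)+\cQ(m)+c^v(m)\big],\\[2pt]
m_t+(y\cdot\nabla)m=\omega\times m+(\cN-\lambda)m+c^m,\qquad m(0)=m_0,
\end{array}\right.
\end{equation}
whose solutions are sought in $C([0,T'];X)$. By Lemma \ref{semigroup}, system \eqref{system} is the case $c=P_{h_a}$, where
$$
P_k(m):=(\Gamma(m,k),\,k),\qquad k\in\cC.
$$
From now on $z_0$, $\overline y$, $\omega_1$, $m_1$ and $\varepsilon$ are fixed. We say that $c$ {\it succeeds} if the solutions of \eqref{extended} on all the intervals $[0,T']\subset[0,T]$ take their values in one bounded subset of $X$, and if those defined on $[0,T]$ satisfy \eqref{goal}.

\begin{proposition}\label{averaging}
Let $\alpha\in C_c^\infty(0,T)$, $A,B\in\R^3$, $k\in\cC$ and $f,w\in C^\infty(\overline\Omega)^3$. Set $\delta=1/20$,
$$
\sigma_n(t)=\sqrt2\,\alpha(t)\sin nt,\qquad\rho_n(t)=\sqrt2\,\alpha(t)\cos nt,
$$
and define $a_n,b_n,d_n$ and the direction $u$ by one of the following rows:
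$$
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c}
&a_n&b_n&d_n&u(m)\\ \hline
\mathrm{(a)}&n^{-1/2}(\rho_nA+\sigma_nB)&0&0&(0,\ 2A\times B,\ 0)\\
\mathrm{(b)}&n^{-1/2}\sigma_nk&0&n^{-1/2}\rho_nf&((f\cdot\nabla)k,\ f\times k,\ 0)\\
\mathrm{(c)}&n^{-\delta}\sigma_nA&n^{\delta}\sigma_nB&0&(0,\ A\times(B\times m),\ B\times A)\\
\mathrm{(d)}&0&\sigma_nw&\sigma_nf&(K(f),\ f\times\cN f,\ w\times f)
\end{array}
$$
Let $c$ be an extended control such that $c+\alpha^2u$ succeeds. Then
$$
c_n:=c+P_{a_n'}+(0,b_n',d_n')
$$
succeeds for all large $n$.
\end{proposition}

\begin{proposition}\label{rigidity}
Let $\cA\subset C^\infty(\overline\Omega)$ be a real algebra which contains the constants. Assume that the entries of $N_\phi$ belong to $\cA$ for every $\phi\in\cA$. Then one of the following holds:
\begin{itemize}
\item[(i)] $\cA$ is dense in $L^6(\Omega)$;
\item[(ii)] $\Omega$ has a center of symmetry, and the closure of $\cA$ in $L^6(\Omega)$ is the space of functions which are even with respect to it;
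\item[(iii)] $\Omega$ is an ellipsoid and $\cA=\R$.
\end{itemize}
\end{proposition}

\subsection{Proof of Proposition \ref{averaging}}

Let $g_n=a_n+d_n$ and $\beta_n(t)=\int_0^tb_n$, and let $|\cdot|$ be the norm of $C([0,T];C^2(\overline\Omega))$. In all four cases,
\begin{equation}\label{sizes}
|a_n|\lesssim n^{-\delta},\qquad|a_n'|\lesssim n^{1-\delta},\qquad|b_n|\lesssim n^{\delta},\qquad|\beta_n|\lesssim n^{\delta-1},\qquad |a_n||b_n|\lesssim1.
\end{equation}
Each of $g_n$, $\nabla b_n$, $b_n\times g_n$ and $\Gamma(g_n,a_n')$ is a finite sum of fixed smooth functions of $x$ with coefficients bounded in $L^\infty(0,T)$. For the last one, note that $\Gamma(g_n,a_n')=0$ in case (c). For $g_n$ and $\nabla b_n$ the coefficients tend weakly-$*$ to $0$. Moreover $\sigma_n^2\wto\alpha^2$, $\rho_n^2\wto\alpha^2$ and $\sigma_n\rho_n\wto0$, while $\sigma_n'=n\rho_n+O(1)$ and $\rho_n'=-n\sigma_n+O(1)$. Inspection of each row then shows that, for every $m\in C([0,T];L^6(\Omega))$,
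\begin{equation}\label{means}
\Big(\Gamma(g_n,a_n')+\cQ(g_n)-\Gamma(b_n\times m,a_n),\ b_n\times g_n\Big)\wto\alpha^2u(m)\quad\text{in }L^\infty(0,T;Z\times L^6(\Omega)).
\end{equation}

Let $R\geq\|z_0\|_X$ bound all the solutions associated with $c+\alpha^2u$. To a solution $(y_n,\omega_n,m_n)$ with control $c_n$ we associate
$$
W_n=\omega_n-b_n,\qquad M_n=m_n-g_n,\qquad\tilde v_n=(y_n,W_n),\qquad\tilde z_n=(\tilde v_n,M_n).
$$
This change of unknowns is trivial at $t=0$ and at $t=T$.

Suppose that $c_n$ fails for infinitely many $n$. For such an $n$, either $\|\tilde z_n\|_X$ reaches $R+1$ for some solution, or all solutions are uniformly bounded and one of them violates \eqref{goal}. After extraction, we thus have solutions on intervals $[0,T_n]$, with $T_n\to T_*$ and $\|\tilde z_n\|_X\leq R+1$ on $[0,T_n]$, such that one of the following holds for all $n$:
\begin{equation}\label{alternative}
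\|\tilde z_n(T_n)\|_X=R+1,\qquad\text{or}\qquad T_n=T\text{ and }\tilde z_n\text{ violates \eqref{goal}}.
\end{equation}

The equation of the magnetization becomes
\begin{equation}\label{eqM}
\begin{array}{l}
M_n'+(y_n\cdot\nabla)M_n=(W_n+b_n)\times M_n+(\cN-\lambda)M_n+G_n,\\[3pt]
G_n:=c^m+(W_n+b_n)\times g_n-(y_n\cdot\nabla)g_n+(\cN-\lambda)g_n .
\end{array}
\end{equation}
Therefore $M_n'-b_n\times M_n$ is bounded in $L^\infty(0,T_n;W^{-1,3}(\Omega))$. By \eqref{sizes},
\begin{equation}\label{Mprime}
\Gamma(M_n',a_n)=\Gamma(b_n\times M_n,a_n)+O(n^{-\delta})=O(1)\quad\text{in }L^\infty(0,T_n;Z).
\end{equation}
In the first equation of \eqref{extended}, only two sources may be unbounded in $Z$, namely $(0,b_n')$ and $\Gamma(M_n,a_n')$. We treat them in turn. For a given $t$, set $t_n=\max(t-1/n,0)$.

\subsubsection{Estimate of the boundary layer}

Every $w\in C^\infty(\overline\Omega)^3$, whatever its boundary values, satisfies
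\begin{equation}\label{layer}
\|L^je^{-tL}w\|_6\leq C_w\,t^{1/12-j},\qquad j=1,2,\quad0<t\leq T.
\end{equation}
Indeed, take $\chi\in C_c^\infty(\Omega)$ equal to $1$ at distance at least $\sqrt t$ from $\partial\Omega$, with derivatives of order $i\leq2$ bounded by $Ct^{-i/2}$. Then $\|(1-\chi)w\|_6\lesssim t^{1/12}$ and $\|L(\chi w)\|_6\lesssim t^{1/12-1}$, and \eqref{layer} follows from the analyticity of $e^{-tL}$.

An integration by parts in time gives $\cD(0,b_n')=(0,b_n-\ell_n)$, where $\ell_n(t)=\int_0^tLe^{-(t-s)L}b_n(s)\,ds$. Integrating by parts once more on $(0,t_n)$, we find
$$
\ell_n(t)=\int_{t_n}^tLe^{-(t-s)L}b_n(s)\,ds+Le^{-L/n}\beta_n(t_n)-\int_0^{t_n}L^2e^{-(t-s)L}\beta_n(s)\,ds .
$$
The functions $b_n$ and $\beta_n$ are multiples of one fixed smooth field. So \eqref{sizes} and \eqref{layer} yield
\begin{equation}\label{est1}
\sup_t\|\ell_n(t)\|_6\lesssim n^{\delta-1/12}\longrightarrow0 .
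\end{equation}

\subsubsection{Estimate of the term containing the applied field}

Let $\Gamma_n=\Gamma(M_n,a_n)$. This function is Lipschitz with values in $Z$, it vanishes at $t=0$, and $\|\Gamma_n\|_Y\lesssim n^{-\delta}$. Its derivative is $\Gamma(M_n,a_n')+\Gamma(M_n',a_n)$. Hence
$$
\cD\Gamma_n'(t)=\int_{t_n}^tS(t-s)\big[\Gamma(M_n,a_n')+\Gamma(M_n',a_n)\big]ds+S(t-t_n)\Gamma_n(t_n)+\int_0^{t_n}S'(t-s)\Gamma_n(s)\,ds .
$$
In the first integral, the first source is $O(n^{1-\delta})$ in $Y$, and the second one is bounded in $Z$ by \eqref{Mprime}. Lemma \ref{semigroup} gives
\begin{equation}\label{est2}
\sup_{t\leq T_n}\big\|\cD\Gamma(M_n,a_n')+\cD\Gamma(M_n',a_n)\big\|_Y\lesssim n^{-\delta}+n^{-1/4}+n^{-\delta}\log n\longrightarrow0 .
\end{equation}

\subsubsection{Passage to the limit}

By \eqref{est1} and \eqref{est2}, on $[0,T_n]$ we have
\begin{equation}\label{eqv}
\tilde v_n=S(\cdot)v_0+\cD F_n+r_n,\qquad\sup_t\|r_n\|_Y\to0,
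\end{equation}
where
$$
F_n=\cF(\tilde v_n)+\big(\kappa\nabla\times b_n,-(y_n\cdot\nabla)b_n\big)+\cQ(M_n+g_n)+c^v(M_n+g_n)+\Gamma(g_n,a_n')-\Gamma(M_n',a_n)
$$
is bounded in $L^\infty(0,T_n;Z)$.

To work on a fixed interval, set $F_n=0$ and $\tilde v_n(t)=S(t-T_n)\tilde v_n(T_n)$ for $t>T_n$. Then \eqref{eqv} holds on $[0,T]$, and $y_n\in L^2(0,T;V)$. Extend $M_n$ to $[0,T]$ as the solution of the linear equation \eqref{eqM}.

Along a subsequence, $F_n\wto F$ in $L^\infty(0,T;Z)$. By Lemma \ref{semigroup},
$$
\tilde v_n\to v=(y,\omega):=S(\cdot)v_0+\cD F\quad\text{in }C([0,T];Y),\qquad y\in L^2(0,T;V).
$$
It follows that all the $G_n$ take their values in one compact subset of $L^6(\Omega)$. By \eqref{means}, $G_n\wto c^m+\alpha^2u^m$. Since $(1+|b_n|)|\beta_n|\to0$, Lemma \ref{transport}(b) applies. It shows that $M_n\to m$ in $C([0,T];L^6(\Omega))$, where $m$ solves the second equation of \eqref{extended} with control $c+\alpha^2u$.

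We can now identify $F$ on $(0,T_*)$. The terms of $F_n$ which are linear in $\nabla b_n$, and those of $\cQ(M_n+g_n)+c^v(M_n+g_n)$ which are linear in $g_n$, tend weakly to zero, because their other factors converge uniformly. Using \eqref{Mprime} and \eqref{means} for the other oscillating terms, we get
$$
F=\cF(v)+\cQ(m)+c^v(m)+\alpha^2u^v(m)\quad\text{on }(0,T_*).
$$
Thus $\tilde z_n$ converges in $C([0,T];X)$ to a function $z$ with $z(0)=z_0$, which is a solution on $[0,T_*]$ with control $c+\alpha^2u$ if $T_*>0$. In the first case of \eqref{alternative} we obtain $\|z(T_*)\|_X=R+1$. In the second one, $T_*=T$ and $z$ violates \eqref{goal}. Both are impossible, and the proposition is proved. \qed

\subsection{Proof of Proposition \ref{rigidity}}

Let $\Pi$ be the conditional expectation, for the normalized Lebesgue measure on $\Omega$, with respect to the $\sigma$-algebra generated by $\cA$. By the monotone class theorem, the closure of $\cA$ in $L^q(\Omega)$ is $\Pi L^q(\Omega)$ for $1\leq q<\infty$. Recall that $\Pi$ is an orthogonal projector in $L^2(\Omega)$, that it preserves integrals, and that
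\begin{equation}\label{module}
\Pi(fg)=f\,\Pi g\qquad\text{if $f$ is bounded and }\Pi f=f.
\end{equation}
Let $\Pi$ act on vector fields componentwise. Its range is invariant under the self-adjoint operator $\cN$, so $\Pi$ commutes with $\cN$. It therefore preserves $\ker\cN=H$, and also $H^\perp$, which is the space of gradients. Hence
\begin{equation}\label{gradient}
\nabla\times\Pi\nabla\zeta=0\qquad\text{for every polynomial }\zeta .
\end{equation}

\subsubsection{Action of $\Pi$ on polynomials}

Fix $j\geq1$ and set $U_\theta=\Pi((\theta\cdot x)^j)$ for $\theta\in\R^3$. This is a homogeneous polynomial of degree $j$ in $\theta$, whose coefficients are distributions in $\Omega$. Applying \eqref{gradient} to $(\theta\cdot x)^{j+1}$ gives $\theta_i\partial_lU_\theta=\theta_l\partial_iU_\theta$. So $\theta_i$ divides $\partial_iU_\theta$, and
$$
\nabla U_\theta=\theta\,U^1_\theta,
$$
with $U^1_\theta$ of the same kind and of degree $j-1$. Taking the curl gives $\theta\times\nabla U^1_\theta=0$, so the argument can be repeated. After $j$ steps we get $\nabla^jU_\theta=U^j\,\theta^{\otimes j}$, where $U^j$ does not depend on $\theta$ and $\theta\times\nabla U^j=0$ for all $\theta$. Since $\Omega$ is connected, $U^j$ is a constant, which we write $j!\,\nu_j$.

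The functions $(\theta\cdot x)^j$ span the homogeneous polynomials of degree $j$. We conclude that
\begin{equation}\label{degree}
\Pi\zeta-\nu_j\zeta\ \text{ is a polynomial of degree less than $j$ whenever }\deg\zeta\leq j .
\end{equation}
As $\Pi^2=\Pi$, each $\nu_j$ equals $0$ or $1$. Let $J$ be the first index $j\geq1$ with $\nu_j=1$, and $J=\infty$ if there is none. Iterating \eqref{degree} and using $\Pi^2=\Pi$ again, we obtain
\begin{equation}\label{low}
\Pi\zeta\ \text{ is constant whenever }\deg\zeta<J.
\end{equation}

\subsubsection{The cases $J=1$, $J=2$ and $J=\infty$}

If $J=1$, the range of $\Pi$ contains the coordinates, hence all polynomials. This is (i).

Let $J=2$ and take $j=2$ above. Then $U^1_\theta$ is linear in $\theta$ and $\nabla U^1_\theta=2\theta$, so $U^1_\theta=2\theta\cdot(x-x_0)$ for some $x_0$. Take $x_0$ as the origin. Then $(\theta\cdot x)^2$ differs by a constant from an element of the range of $\Pi$. So $\Pi$ fixes all quadratic forms, hence all even polynomials. By \eqref{module},
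$$
\Pi(x_1x_2x_3)=x_1x_2\,\Pi x_3=x_2x_3\,\Pi x_1=x_3x_1\,\Pi x_2 .
$$
The $\Pi x_i$ are constants by \eqref{low}, so they vanish. By \eqref{module} again, $\Pi$ annihilates every odd polynomial $\zeta$. Hence $\int_\Omega\phi\zeta=\int_\Omega\phi\,\Pi\zeta=0$ for all $\phi\in\cA$. The compactly supported function $1_\Omega\phi$ thus has vanishing odd moments, so it is even. Taking $\phi=1$ shows that the smooth set $\Omega$ equals $-\Omega$. This proves (ii).

If $J=\infty$, then \eqref{low} and the density of polynomials give $\cA=\R$. The matrix $N_1$ is therefore constant. It is negative definite, because $H$ contains no nonzero constant field. We now use the theorem of Dive and Nikliborc (see \cite[Theorem 3.3]{KM}): {\it a bounded Lipschitz domain whose Newtonian potential coincides, inside the domain, with a quadratic polynomial having definite Hessian is an ellipsoid.} This is (iii).

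\subsubsection{The other values of $J$ do not occur}

Assume that $3\leq J<\infty$, and let $\zeta$ be a polynomial. For a polynomial $f$ fixed by $\Pi$, put $\Theta(f)=\Pi(\zeta\nabla f)$. Applying \eqref{gradient} to $f\zeta$ and to $\zeta$, and using \eqref{module}, we get
$$
\nabla\times\Theta(f)+\nabla f\times\Pi\nabla\zeta=0 .
$$
Write this for $f$, for another such polynomial $g$, and for $fg$. Since $\Theta(fg)=f\Theta(g)+g\Theta(f)$, the three identities combine into
\begin{equation}\label{cross}
\nabla f\times\Theta(g)+\nabla g\times\Theta(f)=0 .
\end{equation}
Choose $f=\Pi(x_1^J)$ and $g=\Pi(x_2^J)$. By the first step, these are monic polynomials of degree $J$, in the single variables $x_1$ and $x_2$ respectively. Then \eqref{cross} is the polynomial identity
$$
f'(x_1)\,\Pi(\zeta g')=g'(x_2)\,\Pi(\zeta f').
$$
As $f'(x_1)$ and $g'(x_2)$ are coprime, $f'$ divides $\Pi(\zeta f')$. Take $\zeta=x_i$ with $i=1,2$. By \eqref{degree}, $\Pi(x_if')-x_if'$ has degree at most $J-1$, so it is a constant multiple of $f'$. Hence $\Pi$ fixes $\xi_if'$, where $\xi_i=x_i-s_i$ for some $s_i\in\R$. Computing $\Pi(\xi_1^2\xi_2f')$ in two ways with \eqref{module}, we find
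$$
\xi_2\,\Pi(\xi_1^2)=\xi_1\,\Pi(\xi_1\xi_2).
$$
By \eqref{low}, $\Pi(\xi_1^2)$ and $\Pi(\xi_1\xi_2)$ are constants. The first one is the mean of $\xi_1^2$, which is positive. This contradicts the linear independence of $\xi_1$ and $\xi_2$. \qed

\section{Proof of Theorems \ref{main} and \ref{mainsym}}

\subsection{The directions that the coils can simulate}

Let $\cR$ be the set of directions $u$ with the following property: for every extended control $c$ and every $\alpha\in C_c^\infty(0,T)$ such that $c+\alpha^2u$ succeeds, there is $h_a\in C_c^\infty(0,T;\cC)$ such that $c+P_{h_a}$ succeeds.

Applying this property twice shows that $\cR$ is stable under addition, so $\cR$ is a convex cone. Hence
$$
E:=\cR\cap(-\cR)
$$
is a vector space, and it contains $P_k$ for every $k\in\cC$. Let $C_c^\infty\otimes E$ be the set of finite sums $\sum\alpha_i(t)u_i$ with $\alpha_i\in C_c^\infty(0,T)$ and $u_i\in E$. Each $\alpha_i$ equals $(\frac{\chi+\alpha_i}2)^2-(\frac{\chi-\alpha_i}2)^2$, where $\chi\in C_c^\infty(0,T)$ is $1$ on its support. Removing the terms one at a time, we obtain:
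\begin{equation}\label{absorb}
\text{if }\tilde c\in C_c^\infty\otimes E\text{ and }c+\tilde c\text{ succeeds, then }c+P_{h_a}\text{ succeeds for some }h_a\in C_c^\infty(0,T;\cC).
\end{equation}
Our aim is to show that $E$ is large. Define
$$
\cW=\{w\in C^\infty(\overline\Omega)^3:(0,w,0)\in E\},\qquad\cM=\{f\in C^\infty(\overline\Omega)^3:(0,0,f)\in E\},
$$
$$
\cA=\{\phi\in C^\infty(\overline\Omega):\phi A\in\cM\text{ for all }A\in\R^3\}.
$$
By Proposition \ref{averaging} and \eqref{absorb}, {\it the direction $u$ of a row of the table belongs to $\cR$ as soon as $b_n$ takes its values in $\cW$ and $d_n$ in $\cM$.} We refer to these four statements as rules (a)--(d).

\begin{proposition}\label{saturation}
The space $\cA$ satisfies the assumptions of Proposition \ref{rigidity}, and it contains the components of every $k\in\cC$. Moreover $\cW=\cM=\cA^3$, and $(K(f),0,0)\in E$ for every $f\in\cA^3$.
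\end{proposition}

\begin{proof}
{\it Step 1: constants.} Rule (a), used with $\pm A$, shows that $\R^3\subset\cW$. Rule (c) then shows that
$$
u_{A,B}:=(0,\,A\times(B\times m),\,B\times A)\in E .
$$
By the Jacobi identity, $A\times(B\times m)-B\times(A\times m)=m\times(B\times A)$. Consequently
$$
u_{A,B}-u_{B,A}-P_{B\times A}=(0,0,B\times A).
$$
The dependence on $m$ has cancelled, and we obtain $1\in\cA$.

{\it Step 2: the quadratic term has both signs.} Let $\phi\in\cA$, and let $A_1,A_2,A_3$ be any orthonormal basis. By rule (d) with $w=0$, each $(\cQ(\phi A_i),0)$ lies in $\cR$. Since $N_\phi A$ is a gradient, \eqref{Kelvin} gives
\begin{equation}\label{QphiA}
\cQ(\phi A)=\big(\phi\nabla(A\cdot N_\phi A),\ \phi\,A\times N_\phi A\big)\quad\text{in }Z.
\end{equation}
As $N_\phi$ is symmetric with trace $-\phi$,
$$
\sum_{i=1}^3\cQ(\phi A_i)=\big(-\tfrac12\nabla\phi^2,\,0\big)=0\quad\text{in }Z .
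$$
So $-(\cQ(\phi A_1),0)$ is a sum of two elements of $\cR$. Therefore $(\cQ(\phi A),0)\in E$ for all $A\in\R^3$. Subtracting this direction from the one given by rule (d) with $f=\phi A$ and $\pm w$, we get
\begin{equation}\label{product}
\phi\,w\times A\in\cM\qquad\text{for all }\phi\in\cA,\ w\in\cW,\ A\in\R^3 .
\end{equation}

{\it Step 3: $\cA$ is an algebra.} By \eqref{product} with $\phi=1$, the cross product with a constant vector maps $\cW$ into $\cM$. By rule (b) with $k$ constant, it maps $\cM$ into $\cW$. Both spaces are thus invariant under the maps
$$
f\longmapsto(f\times A)\times B=(B\cdot f)A-(A\cdot B)f .
$$
These maps span all $3\times3$ matrices, because $\Lambda\mapsto\Lambda-(\operatorname{tr}\Lambda)I$ is invertible. Hence each of the two spaces consists of all the fields with components in some space of scalar functions. For $\cM$ this space is $\cA$, and the cross products show that it is the same for $\cW$. Now \eqref{product} says that $\cA$ is an algebra.

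For $k\in\cC$, use rule (b) with $f=\pm A$. Since $(A\cdot\nabla)k=\nabla(A\cdot k)$ is a gradient, we get $A\times k\in\cW$ for all $A$. Thus $k\in\cA^3$.

{\it Step 4: invariance under $\cN$.} By Step 2 and \eqref{QphiA} with $\phi=1$, we have $A\times N_1A\in\cA^3$. So $B\cdot N_1A\in\cA$ whenever $B\perp A$. This covers the off-diagonal entries of $N_1$ and the differences of its diagonal entries. As its trace is $-1$, all the entries of $N_1$ lie in $\cA$.

Let $\phi,\psi\in\cA$. By rule (d), $(\cQ(\phi B\pm\psi A),0)\in\cR$. By Step 2 we may subtract the two diagonal terms, which leaves both signs of the cross term. Hence
\begin{equation}\label{polar}
\Big(\phi\nabla(B\cdot N_\psi A)+\psi\nabla(A\cdot N_\phi B),\ \ \phi\,B\times N_\psi A+\psi\,A\times N_\phi B,\ \ 0\Big)\in E .
\end{equation}
The force in \eqref{polar} is symmetric in $(A,B)$. Take $\psi=1$, exchange $A$ and $B$, and subtract. The force disappears, and the terms of the torque which contain $N_1$ are already in $\cA^3$. It follows that $\cA^3$ contains
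$$
A\times N_\phi B+N_\phi A\times B=\big((\operatorname{tr}N_\phi)I-N_\phi\big)(A\times B)=-(\phi I+N_\phi)(A\times B).
$$
So the entries of $N_\phi$ belong to $\cA$.

{\it Step 5: forces.} Let $f\in\cA^3$. Expanding $f$ in a basis of $\R^3$ and using \eqref{polar}, we get $(\cQ(f),0)\in E$. The torque $f\times\cN f$ lies in $\cA^3=\cW$, so $(K(f),0,0)\in E$.
\end{proof}

Let $E_0\subset Z\times L^6(\Omega)$ be the space of those directions of $E$ which do not depend on $m$.

\begin{proposition}\label{density}
If $(\Omega,\cC)$ has no center, then $E_0$ is dense in $Z\times L^6(\Omega)$. Under the assumptions of Theorem \ref{mainsym}, the closure of $E_0$ contains every element of $Z\times L^6(\Omega)$ whose force is odd and whose other two components are even.
\end{proposition}

\begin{proof}
Assume that there is no center. Since $\cC\subset\cA^3$, cases (ii) and (iii) of Proposition \ref{rigidity} would provide one. So $\cA$ is dense in $L^6(\Omega)$. This settles the torques and the sources of magnetization. By the continuity of $K$, the closure of $E_0$ also contains $(K(f),0,0)$ for all $f\in L^6(\Omega)$.

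By the Hahn--Banach theorem, it remains to prove that a divergence-free field $\varphi\in W^{1,3/2}_0(\Omega)$ annihilated by all the $K(f)$ is zero. Take $f=w-\nabla\pi$, where $w$ and $\pi$ are smooth and compactly supported in $\Omega$, and $\nabla\cdot w=0$. Then $\cN f=\nabla\pi$ and $f+\cN f=w$, so that
$$
0=\langle K(f),\varphi\rangle=-\int_\Omega(w\cdot\nabla)\varphi\cdot\nabla\pi=\int_\Omega\pi\sum_{i,l}\partial_iw_l\,\partial_l\varphi_i .
$$
Near any point of $\Omega$, we can make $w$ equal to an arbitrary divergence-free linear field, by cutting off a vector potential. Hence $\nabla\varphi$ is almost everywhere a multiple of the identity. Its trace vanishes, so $\nabla\varphi=0$ and $\varphi=0$.

Under the assumptions of Theorem \ref{mainsym}, case (iii) is excluded. A bounded set has at most one center of symmetry, so the closure of $\cA$ contains all the functions which are even with respect to the given center. For even $f$, the force $K(f)$ is odd, so it suffices to consider odd $\varphi$. We repeat the argument above near any point other than the center, extending $w$ as an even field and $\pi$ as an odd function. This doubles the integral and gives the same conclusion.
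\end{proof}

\subsection{Controllability of the nonlinear problem}

\subsubsection{Construction of the control}

We prove the second part of Theorem \ref{main} together with Theorem \ref{mainsym}. For the latter, all the approximations below are chosen symmetric. By \eqref{absorb}, it suffices to find a successful control in $C_c^\infty\otimes E_0$.

Fix a smooth $m_1^*$ with $\|m_1^*-m_1\|_6\leq\varepsilon/2$. For each $\eta\in(0,1)$, choose a smooth function $z^*=(v^*,m^*)=(y^*,\omega^*,m^*)$ on $\overline Q$, with $\nabla\cdot y^*=0$ and $v^*=0$ on $\Sigma$, such that
$$
\sup_t\|y^*-\overline y\|_6+\|z^*(0)-z_0\|_X+\|\omega^*(T)-\omega_1\|_6\leq\eta,\qquad m^*(T)=m_1^*,
$$
\begin{equation}\label{uniform}
\sup_t\|z^*\|_X+\int_0^T\|m^*\|_{W^{1,\infty}(\Omega)}\,dt\lesssim1 .
\end{equation}
Only the bound on the integral needs a comment. Take
$$
m^*(t)=\chi(t/\tau)\,m_0^*+(t/T)\,m_1^*,
$$
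where $m_0^*$ is a smooth approximation of $m_0$, and $\chi$ is a fixed smooth function with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Then choose $\tau<T$ with $\tau\|m_0^*\|_{W^{1,\infty}(\Omega)}\leq1$.

The function $z^*$ solves \eqref{extended}, with initial value $z^*(0)$, for some control $c_*\in C([0,T];Z\times L^6(\Omega))$ which does not depend on $m$. If $z^*$ is symmetric, $c_*$ has the parities described in Proposition \ref{density}. That proposition provides $c\in C_c^\infty\otimes E_0$ with
$$
\|c-c_*\|_{L^5(0,T;Z\times L^6(\Omega))}\leq\eta .
$$
Let $z=(v,m)$ be any solution of \eqref{extended} with control $c$ and initial value $z_0$. Set
$$
D_1(t)=\sup_{s\leq t}\|(v-v^*)(s)\|_Y,\qquad D_2(t)=\sup_{s\leq t}\|(m-m^*)(s)\|_6 .
$$
We use Lemma \ref{semigroup}, the bound \eqref{uniform} and the fact that $t^{-3/4}\in L^{5/4}(0,T)$. As long as $D_1+D_2\leq1$, they give
$$
D_1(t)\lesssim\eta+\int_0^t(t-s)^{-3/4}(D_1+D_2)(s)\,ds .
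$$
Hence $D_1\lesssim\eta+D_2$ by the singular Gronwall lemma \cite[Lemma 7.1.1]{H}.

The difference $m-m^*$ solves the linear equation \eqref{linear} with coefficients $(y,\omega)$ and source
$$
(\omega-\omega^*)\times m^*-((y-y^*)\cdot\nabla)m^*+c^m-c_*^m .
$$
By Lemma \ref{transport}(a),
$$
D_2(t)\lesssim\eta+\int_0^t\|m^*\|_{W^{1,\infty}(\Omega)}\,D_1(s)\,ds .
$$
Gronwall's lemma and \eqref{uniform} now give $D_1+D_2\lesssim\eta$. For small $\eta$, the value $1$ is therefore never reached, and the estimate holds on the whole interval of definition of $z$. So all solutions are uniformly bounded. For those defined on $[0,T]$, the left-hand side of \eqref{goal} is at most $\varepsilon/2+C\eta$. Thus $c$ succeeds when $\eta$ is small.

This proves Theorem \ref{mainsym} and the second part of Theorem \ref{main}. When there is no center, global approximate controllability follows by taking $\overline y$ affine in time.

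\subsubsection{Necessity of the geometric condition}

Assume that $(\Omega,\cC)$ has a center, and take $z_0=0$. For any regular control, repeated use of Lemma \ref{existence} gives a solution on $[0,T]$ which is symmetric at all times. The symmetric states form a proper closed subspace of $X$. If $z_1$ lies outside it and $\varepsilon$ is smaller than the distance from $z_1$ to this subspace, then this solution satisfies $\|z(T)-z_1\|_X>\varepsilon$. The proof of Theorem \ref{main} is complete. \qed

\subsubsection{Proof of Corollary \ref{lagrange}}

Modify $\overline y$ on a short initial interval, by linear interpolation, so that it starts from $y_0$. Applying Theorem \ref{main} to this curve, we can make $\int_0^T\|y-\overline y\|_6\,dt$ as small as we wish for every solution. Extended by zero, $y\in L^2(0,T;V)$ has a measure-preserving flow $\Phi$ \cite{DL}, and $\overline y$ is Lipschitz on $\R^3$. Hence
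$$
\|\Phi(t)-\overline\Phi(t)\|_6\leq\int_0^t\|y-\overline y\|_6\,ds+\int_0^t\|\nabla\overline y\|_\infty\|\Phi-\overline\Phi\|_6\,ds,
$$
and Gronwall's lemma gives the result. \qed

\appendix
\section{Linear estimates and local existence}

We begin with the parabolic part of the system.

\begin{lemma}\label{semigroup}
For $0<t\leq T$,
$$
\|S(t)\|_{Y\to Y}+t\|S'(t)\|_{Y\to Y}+t^{3/4}\|S(t)\|_{Z\to Y}\lesssim1 .
$$
If $v_0\in Y$ and $F\in L^\infty(0,T;Z)$, then $S(\cdot)v_0+\cD F$ belongs to $C([0,T];Y)\cap L^2(0,T;V\times H^1_0(\Omega))$. It is the unique variational solution of the Stokes and Lam\'e systems with these data. If $F_n\wto F$ in $L^\infty(0,T;Z)$, then $\cD F_n\to\cD F$ in $C([0,T];Y)$.
\end{lemma}

\begin{proof}
For $1<q<\infty$, the Stokes and Lam\'e semigroups are analytic in $L^q$, and the domains of their generators consist of the fields of $W^{2,q}\cap W^{1,q}_0$, divergence-free in the first case \cite{G,DHP}. This gives the first two bounds. For the third one, use the case $q=6/5$, the Gagliardo--Nirenberg inequality
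$$
\|\varphi\|_{W^{1,3/2}}\lesssim\|\varphi\|_{W^{2,6/5}}^{3/4}\|\varphi\|_{6/5}^{1/4},
$$
and duality. The second assertion follows from these bounds and from the $L^2$ theory, since $Z\subset V'\times H^{-1}(\Omega)$.

For $t>0$, the operator $S(t):Z\to Y$ is compact and depends continuously on $t$ in norm. So $S$ is a limit, in $L^1(0,T;\mathcal L(Z,Y))$, of step functions whose values are compact operators. The last assertion holds for such kernels, because $\int_s^t(F_n-F)\wto0$ in $Z$, uniformly in $s$ and $t$. It follows for $S$ by approximation.
\end{proof}

We next consider the equation
\begin{equation}\label{linear}
m_t+(y\cdot\nabla)m=\omega\times m+(\cN-\lambda)m+G,\qquad m(0)=m_0 .
\end{equation}
The method is that of DiPerna and Lions \cite{DL}; see \cite{NTW} for ferrofluids. The point is that the constants do not depend on $y$ or $\omega$.

\begin{lemma}\label{transport}
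Let $(y,\omega)\in C([0,T];Y)$ with $y\in L^2(0,T;V)$.
\begin{itemize}
\item[(a)] Let $2\leq q<\infty$, $m_0\in L^q(\Omega)$ and $G\in L^1(0,T;L^q(\Omega))$. Then \eqref{linear} has a unique solution in $L^\infty(0,T;L^2(\Omega))$. It belongs to $C([0,T];L^q(\Omega))$ and satisfies
\begin{equation}\label{Lq}
\|m(t)\|_q\leq C(q,T)\Big(\|m_0\|_q+\int_0^t\|G\|_q\Big),
\end{equation}
\begin{equation}\label{energy}
\|m(t)\|_2^2+2\int_0^t\!\!\int_\Omega(\lambda-\cN)m\cdot m=\|m_0\|_2^2+2\int_0^t\!\!\int_\Omega G\cdot m .
\end{equation}
\item[(b)] Let $m_0\in L^6(\Omega)$, and let $(y_n,W_n)\to(y,\omega)$ in $C([0,T];Y)$ with $y_n\in L^2(0,T;V)$. Let the $G_n$ take their values in one compact subset of $L^6(\Omega)$, with $G_n\wto G$ in $L^\infty(0,T;L^6(\Omega))$. Let $b_n$ be smooth fields whose primitives $\beta_n=\int_0^tb_n$ satisfy $(1+|b_n|)|\beta_n|\to0$, where $|\cdot|$ is the norm of $C([0,T];C^2(\overline\Omega))$. Then the solutions $M_n$ of \eqref{linear} with data $(y_n,W_n+b_n,G_n)$ converge to $m$ in $C([0,T];L^6(\Omega))$.
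\end{itemize}
\end{lemma}

\begin{proof}
(a) For smooth $y$ and $\omega$, the equation is a linear differential equation in $L^q(\Omega)$ in Lagrangian coordinates. Estimate \eqref{Lq} follows from $(\omega\times m)\cdot m=0$ and the boundedness of $\cN$. In general, we regularize the coefficients and take a weak limit.

Let $m\in L^\infty(0,T;L^2(\Omega))$ be any solution. Let $\chi_r$ be a cut-off function vanishing near $\partial\Omega$ and equal to $1$ at distance at least $r$ from it, with gradient $O(1/r)$. By Hardy's inequality, $y\cdot\nabla\chi_r\to0$ in $L^2(Q)$. So the equation holds in $(0,T)\times\R^3$ after extending $y$, $m$ and the right-hand side by zero. This right-hand side is integrable.

The commutator lemma \cite[Lemma II.1]{DL} shows that the mollifications of $m$ solve the same transport equation up to an error tending to zero in $L^1$. It follows that $m\in C([0,T];L^1(\Omega))$, and that the chain rule applies to $\vartheta(m)$ for every $\vartheta\in C^1(\R^3)$ with bounded gradient. For radial $\vartheta$, the term $\omega\times m$ drops out. Letting $\vartheta(m)$ increase to $|m|^2$ gives \eqref{energy}, hence uniqueness. Letting it increase to $|m|^q$ shows that $\|m(t)\|_q$ is continuous. Together with weak continuity, this gives $m\in C([0,T];L^q(\Omega))$.

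(b) By \eqref{Lq}, $M_n$ is bounded in $C([0,T];L^6(\Omega))$. Write $M_n'=b_n\times M_n+J_n$, with $J_n$ bounded in $L^\infty(0,T;W^{-1,3}(\Omega))$. In this space,
$$
(M_n-\beta_n\times M_n)'=J_n-\beta_n\times(b_n\times M_n+J_n)=J_n+o(1).
$$
By Ascoli's theorem, a subsequence of $M_n(t)$ converges weakly in $L^6(\Omega)$, uniformly in $t$. The products in $J_n$ pass to the limit, since $(y_n,W_n)$ converges strongly. So the limit solves \eqref{linear}, and by uniqueness the whole sequence converges to $m$ in this sense.

Let $s_n\to t$. The values of $G_n$ lie in a compact set, so $\int_\Omega G_n\cdot(M_n-m)\to0$ uniformly in time. Hence the right-hand side of \eqref{energy}, written for $M_n$ at time $s_n$, converges to the one for $m$ at time $t$. Since $\lambda-\cN\geq0$, the integral on the left is weakly lower semicontinuous. Therefore $\limsup\|M_n(s_n)\|_2\leq\|m(t)\|_2$, and $M_n(s_n)\to m(t)$ in $L^2(\Omega)$.

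Finally, truncate $m_0$ and $G_n$ at a large height. By linearity and \eqref{Lq}, $M_n$ is the sum of a sequence bounded in $C([0,T];L^8(\Omega))$ and of a sequence which is uniformly as small as we wish in $C([0,T];L^6(\Omega))$. So the functions $|M_n(s_n)|^6$ are uniformly integrable. By Vitali's theorem, $M_n(s_n)\to m(t)$ in $L^6(\Omega)$. As $m$ is continuous, the convergence is uniform in time.
\end{proof}

These two lemmas give local solutions of the nonlinear system.

\begin{lemma}\label{existence}
For every $R>0$ there is $\tau\in(0,T]$ such that \eqref{system} has a solution on $[0,\tau]$ whenever $\|z_0\|_X+\|h_a\|_{L^\infty(0,T;\cC)}\leq R$. If $(\Omega,\cC)$ has a center and $z_0$ is symmetric, this solution can be chosen symmetric.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of functions $v=S(\cdot)v_0+\cD F$ with $\|F\|_{L^\infty(0,\tau;Z)}\leq R_1$. By Lemma \ref{semigroup}, it is convex and compact in $C([0,\tau];Y)$, and it is contained in $L^2(0,\tau;V\times H^1_0(\Omega))$. If $\tau^{1/4}R_1\leq1$, its elements are bounded by $C(R+1)$.

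For $v\in\mathcal K$, let $m[v]$ solve \eqref{linear} with $G=h_a$, and set
$$
F[v]=\cF(v)+\cQ(m[v])+\Gamma(m[v],h_a).
$$
By \eqref{Lq}, $F[v]$ is bounded in $L^\infty(0,\tau;Z)$ by a constant depending on $R$ but not on $R_1$. Take this constant as $R_1$, and then choose $\tau$. The map $v\mapsto S(\cdot)v_0+\cD F[v]$ sends $\mathcal K$ into itself, and it is continuous by Lemma \ref{transport}(b) with $b_n=0$. Schauder's theorem gives a fixed point. In the symmetric case, the map preserves the symmetric elements of $\mathcal K$, by Remark \ref{symmetry} and the uniqueness of $m[v]$. We then apply Schauder's theorem to that subset.
\end{proof}

\end{document}
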